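\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}

\begin{document}

\title[Failure probability of bounded controls]
{Failure Probability of Bounded Controls for Stochastic Heat Equations and Its Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the least probability $p(K)$ with which an adapted control bounded by $K$ fails to drive a stochastic heat equation to rest. The control acts on a product $E\times G$ of measurable sets in time and space. The noise is multiplicative, with a bounded nondegenerate coefficient that does not depend on the space variable. We show that $p(K)>0$ for every $K$ and every nonzero initial state. If the initial state does not vanish outside $\ol G$ and $E$ is the whole time interval, then $-\log p(K)$ is of order $(\log K)^4$, and we characterize the time sets for which this order persists. We find the best constant in this law when the noise coefficient is constant, $G$ is an interior Lipschitz set, and $E$ satisfies a limit condition at time zero. In one dimension the constant is explicit for nonnegative data controlled from an interval.
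\end{abstract}

\maketitle

\section{Introduction}

Actuators have limited power, so it matters whether a system can be driven to rest by a bounded control. For the heat equation this is possible even from measurable subsets of time and space; see \cite{Wang2008,AEWZ}. For stochastic heat equations with multiplicative noise, the theory that began with \cite{BRT,TZ} measures the control in mean square. When the noise coefficient does not depend on the space variable, one control in the drift suffices. This was proved by L\"u \cite{Lu2011} for open control regions and by Yang and Zhong \cite{YZ} for measurable ones. It was recently extended to analytic coefficients on the torus in \cite{LW1,LiuWu}, again with mean square bounds.

The starting point of this paper is \cite[Theorem 1.2]{YZ}, where the null control is asserted to be an essentially bounded adapted process. Duality with the observability inequality of \cite{YZ} gives a control that is bounded in time with values in $L^2(\Omega;L^2(D))$. We shall see that the assertion has to be read in such a weaker sense: under nondegenerate noise, no nonzero state admits a null control that is bounded in the sample variable as well. The observability inequality itself is not affected. This raises a question. \emph{If the control may never exceed $K$, how small can the probability of missing zero be made?}

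To our knowledge this probability has not been studied. Convex constraints on the drift control are treated in \cite{LW2}, with the help of a second control acting on the whole diffusion term. The $L^p$ theory of \cite{HLP2} concerns backward equations. In \cite{HLP1}, nonlinear equations are controlled outside an event of small probability, which is estimated by Markov's inequality. For our problem, Markov's inequality and a second moment bound give a failure probability $O(K^{-2})$. Controlling as fast as the bound allows, in a time of order $1/\log K$, improves this to $\exp(-c(\log K)^3)$. Our main result is that, for data not vanishing outside the closure of the control region, the true law is $\exp(-c(\log K)^4)$. We determine how it changes when the control times are scarce and, under regularity assumptions, we find the best constant $c$.

We now fix the notation. Let $T>0$, and let $D\subseteq\R^d$ be a bounded domain which is either of class $C^2$ or convex. The sets $E\subseteq[0,T]$ and $G\subseteq D$ are measurable and have positive Lebesgue measure $|\cdot|$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(D)$, and add a subscript $G$ for those of $L^2(G)$. Let $A=\Delta$ with the Dirichlet condition, and let $\{e_j\}$ be an orthonormal basis with $-Ae_j=\lambda_je_j$. The span of the $e_j$ with $\lambda_j\le\lambda$ is denoted by $X_\lambda$, and the orthogonal projection onto it by $\cE_\lambda$.

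Let $w$ be a scalar Wiener process on $(\Omega,\cF,\bP)$ with augmented natural filtration $\{\cF_t\}$. Adapted processes are taken progressively measurable. Consider
\begin{equation}\label{eq:main}
\begin{cases}
dy=Ay\,dt+\chi_E\chi_Gu(t)\,dt+a(t)y\,dw(t), & t\in(0,T),\\
y(0)=y_0\in L^2(D),
\end{cases}
\end{equation}
where $a$ is a real adapted process. Throughout the paper we assume that
\[
0<\ul a\le|a(t)|\le\ol a
\]
for some constants $\ul a$ and $\ol a$. Let $\cU_K$ be the set of adapted $L^2(D)$-valued processes with $\|u(t)\|\le K$ for almost every $(t,\omega)$. The \emph{failure probability} and its exponent are
\[
p(K)=\inf_{u\in\cU_K}\bP\big(y(T)\ne0\big),\qquad I(K)=-\log p(K).
\]
Positive constants $c$ and $C$ may depend on all the data, including $y_0$, but not on $K$. Our first two theorems concern initial states such that
\begin{equation}\label{eq:outside}
y_0\ \text{is not zero almost everywhere on}\ D\setminus\ol G.
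\end{equation}
The time set enters through
\[
\mu(t)=|E\cap(0,t)|,\qquad \mu^{-1}(r)=\min\{t\mid\mu(t)\ge r\},\qquad T_E=\mu^{-1}(|E|).
\]
Thus $T_E$ is the essential supremum of $E$.

\begin{theorem}\label{thm:order}
Assume \eqref{eq:outside}, and set
\[
\Psi(K)=\min\Big\{(\log K)^4,\ \frac{(\log K)^2}{\mu^{-1}(1/K)}\Big\}.
\]
Then, for all large $K$,
\begin{equation}\label{eq:order}
c\,\Psi(K^{1/2})\le I(K)\le C\,\Psi(K^2).
\end{equation}
In particular, $I(K)$ is of order $(\log K)^4$ if and only if
\begin{equation}\label{eq:thick}
\limsup_{t\downarrow0}\sqrt t\,\log\frac1{\mu(t)}<\infty.
\end{equation}
\end{theorem}

For example, if $\log(1/\mu(t))$ is of order $t^{-\beta}$ with $\beta>0$, then $I(K)$ is of order $(\log K)^{\min\{4,\,2+1/\beta\}}$. If $E$ stays away from $0$, the order is $(\log K)^2$.

To describe the constant, we introduce
\begin{gather*}
S(\lambda)=\max\{|(y_0,f)|\mid f\in X_\lambda,\ \|f\|_G\le1\},\\
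\ul\kappa=\liminf_{\lambda\to\infty}\frac{\log S(\lambda)}{\sqrt\lambda},\qquad
\ol\kappa=\limsup_{\lambda\to\infty}\frac{\log S(\lambda)}{\sqrt\lambda}.
\end{gather*}
These quantities involve neither time nor noise: $S(\lambda)$ is the least norm of a function supported in $G$ that has the same modes as $y_0$ up to $\lambda$. We shall see that $0<\ul\kappa\le\ol\kappa<\infty$ under \eqref{eq:outside}.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:outside}. Let $a$ be a nonzero constant, and let $G$ be an open set with Lipschitz boundary such that $\ol G\subseteq D$. Suppose that the limit
\[
\gamma=\lim_{t\downarrow0}\sqrt t\,\log\frac1{\mu(t)}
\]
exists and is finite, and set
\[
\Phi(\kappa)=\frac1{a^2}\Big[\Big(\frac{2\kappa^4}{T_E}\Big)^{1/3}+3\gamma^{2/3}\Big]^{-3}.
\]
Then
\[
\liminf_{K\to\infty}\frac{I(K)}{(\log K)^4}=\Phi(\ol\kappa),\qquad
\limsup_{K\to\infty}\frac{I(K)}{(\log K)^4}\le\Phi(\ul\kappa).
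\]
\end{theorem}

Hence $\Phi(\ol\kappa)$ is the supremum of the constants $c$ such that $p(K)\le\exp(-c(\log K)^4)$ for all large $K$. The full limit exists when $\ul\kappa=\ol\kappa$. We do not claim this equality in general, but we prove it for nonnegative data on a cube of any dimension. For instance, let $D=(0,\pi)$, $G=(\pi/3,2\pi/3)$, $E=[0,T]$ and $y_0=\sin x$. Then $\gamma=0$ and
\begin{equation}\label{eq:example}
\log p(K)\sim-\frac{T}{2a^2}\Big(\frac{\log K}{\log(2+\sqrt3)}\Big)^4.
\end{equation}

The last theorem covers all nonzero data, and shows that the law is quite different when the initial state lies inside the control region.

\begin{theorem}\label{thm:exp}
If $y_0\ne0$, then $p(K)>0$ for every $K>0$, and
\begin{equation}\label{eq:exp1}
\limsup_{K\to\infty}\frac{I(K)}K\le\frac2{\ul a^2\|y_0\|}.
\end{equation}
If, in addition, $E=[0,T]$, $G$ is open and $y_0$ has compact support in $G$, then
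\begin{equation}\label{eq:exp2}
\liminf_{K\to\infty}\frac{I(K)}K\ge\frac2{\ol a^2\|y_0\|}.
\end{equation}
\end{theorem}

The exponent four arises as follows. A short pulse of size $K$ removes the modes up to $\lambda\approx(\log K/\kappa)^2$, after which the controller waits. To prevent success, the noise must compensate the decay $e^{-\lambda t}$ until time $T_E$, and this has probability about $\exp(-\lambda^2T_E/(2a^2))$. When $\gamma>0$, the noise can also weaken the pulse at a comparable cost. The controller then does not know in advance how many modes it can remove. We overcome this by a nested sequence of pulses, switched at stopping times, in which an unfinished pulse does not undo the earlier ones.

Several ingredients are known. We use the spectral inequality of \cite{AEWZ} and the iteration of Lebeau and Robbiano \cite{LR}, which was adapted to measurable time sets in \cite{Wang2008}. The use of spectral inequalities to obtain a prescribed decay rate is familiar from rapid stabilization; see \cite{PWX}, and \cite{HLP3} for the stochastic case. Truncated heat kernels serve as test functions in \cite{JL,Miller}. The constant $2/a^2$ in Theorem \ref{thm:exp} is the one in Dufresne's law for exponential functionals of Brownian motion \cite{Dufresne}.

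Section \ref{sec:order} contains the proofs of Theorems \ref{thm:order} and \ref{thm:exp}. Section \ref{sec:sharp} is devoted to Theorem \ref{thm:sharp}. There we give two short time estimates in Section \ref{ss:short}, construct the control in Section \ref{ss:control}, prove its optimality in Section \ref{ss:optimal}, and compute the constant on cubes in Section \ref{ss:cube}. Two probabilistic estimates are collected in the Appendix.

\section{Failure Probability for Measurable Sets}\label{sec:order}

In this section we reduce \eqref{eq:main} to a deterministic equation with a random constraint, and derive one criterion for success and one for failure. We write $\ell=\log K$ from now on.

The following spectral inequality is \cite[Theorems 3 and 5]{AEWZ}, applied to the intersection of $G$ with a suitable small ball.

\begin{lemma}\label{lem:spectral}
There is $N=N(D,G)>0$ such that $\|f\|\le e^{N\sqrt\lambda}\|f\|_G$ for all $\lambda>0$ and $f\in X_\lambda$.
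\end{lemma}

In particular, $(\cdot,\cdot)_G$ is an inner product on $X_\lambda$. So for each $\zeta\in L^2(D)$ there is a unique $R_\lambda\zeta\in\chi_GX_\lambda$ with $\cE_\lambda R_\lambda\zeta=\cE_\lambda\zeta$. The map $R_\lambda$ is linear, and
\begin{equation}\label{eq:R}
\|R_\lambda\zeta\|=\max\{|(\zeta,f)|\mid f\in X_\lambda,\ \|f\|_G\le1\}\le e^{N\sqrt\lambda}\|\zeta\|.
\end{equation}

We use the classical exponential change of variables. Let
\[
M_t=\exp\Big(\int_0^ta\,dw-\frac12\int_0^ta^2\,ds\Big).
\]
By It\^o's formula, the solution of \eqref{eq:main} is $y(t)=M_t\xi(t)$, where
\begin{equation}\label{eq:xi}
\xi(t)=e^{tA}y_0+\int_{E\cap(0,t)}e^{(t-s)A}\chi_Gv(s)\,ds,\qquad v(s)=M_s^{-1}u(s).
\end{equation}
Conversely, let $v$ be any adapted process with integrable paths, and define $\xi$ by \eqref{eq:xi}. The control $u=Mv\chi_{\{M\|v\|\le K\}}$ belongs to $\cU_K$. Therefore
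\begin{equation}\label{eq:success}
1-p(K)\ge\bP\big(\xi(T)=0,\ \text{and}\ M_t\|v(t)\|\le K\ \text{for a.e.}\ t\big).
\end{equation}

Our controls are built from pulses. Given an interval $(s,s')$ and an integrable weight $\rho\ge0$, the \emph{pulse of level $\lambda$} is
\[
v(t)=-\rho(t)R_\lambda e^{(t-s)A}\xi(s),\qquad t\in(s,s').
\]
Since $\cE_\lambda$ commutes with the semigroup, \eqref{eq:xi} gives
\begin{equation}\label{eq:pulse}
\cE_\lambda\xi(t)=\Big(1-\int_{E\cap(s,t)}\rho\,dr\Big)\cE_\lambda e^{(t-s)A}\xi(s),\qquad t\in[s,s'].
\end{equation}
We call the pulse \emph{complete} if $\int_{E\cap(s,s')}\rho\,dr=1$. In that case,
\begin{equation}\label{eq:complete}
\cE_\lambda\xi(s')=0,\qquad \|\xi(s')\|\le(1+e^{N\sqrt\lambda})\|\xi(s)\|.
\end{equation}

The next lemma is the null controllability result of \cite{Wang2008,AEWZ}. We include a proof because we apply it to random states and want the control to depend linearly on the state.

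\begin{lemma}\label{lem:LR}
Let $0<T'<T_E$. There is a uniformly bounded, strongly measurable family of linear operators $L(t)$ on $L^2(D)$ such that the choice $v(t)=L(t)\xi(T')$ on $(T',T_E)$, with $v=0$ afterwards, gives $\xi(T)=0$.
\end{lemma}

\begin{proof}
Let $\nu=|E\cap(T',T_E)|>0$. Starting from $T'$, choose consecutive intervals $J_1,J_1',J_2,J_2',\dots$ with $|E\cap J_k|=|E\cap J_k'|=3^{-k}\nu$. On $J_k$ apply the complete pulse of level $16^k$ with weight $3^k/\nu$, and put $v=0$ elsewhere. Let $\xi_k$ be the state at the left end of $J_k$. By \eqref{eq:complete} and $|J_k'|\ge3^{-k}\nu$,
\[
\|\xi_{k+1}\|\le(1+e^{N4^k})e^{-\nu(16/3)^k}\|\xi_k\|.
\]
As $16/3>4$, it follows that $\|\xi_k\|\le Ce^{-c(16/3)^k}\|\xi_1\|$. On $J_k$ we then have $\|v(t)\|\le3^k\nu^{-1}e^{N4^k}\|\xi_k\|\le C\|\xi_1\|$. The construction is linear in $\xi_1=\xi(T')$. Since $\xi$ is continuous and $\xi_k\to0$, we get $\xi(T)=0$.
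\end{proof}

We turn to the criterion for failure. Note that $e^{-tA}$ is well defined on $X_\lambda$. The constant $C_0$ below is that of Lemma \ref{lem:girsanov}.

\begin{lemma}\label{lem:failure}
Suppose that $f\in X_\lambda$ and $m\in H^1(0,T)$, with $m(0)=0$, satisfy
\begin{equation}\label{eq:failure}
K\int_Ee^{C_0t^{1/4}-m(t)}\|e^{-tA}f\|_G\,dt<|(y_0,f)|.
\end{equation}
Then $I(K)\le\frac12\big(\ul a^{-1}\|m'\|_{L^2(0,T)}+C_0\big)^2$.
\end{lemma}

\begin{proof}
Let $u\in\cU_K$, and take the inner product of \eqref{eq:xi} at time $T$ with $e^{-TA}f$. Almost surely on $\{y(T)=0\}$, we obtain
\[
|(y_0,f)|=\Big|\int_EM_t^{-1}(u(t),e^{-tA}f)_G\,dt\Big|\le K\int_EM_t^{-1}\|e^{-tA}f\|_G\,dt.
\]
By \eqref{eq:failure}, this is impossible if $\log M_t\ge m(t)-C_0t^{1/4}$ for all $t$. Lemma \ref{lem:girsanov} bounds the probability of that event from below.
\end{proof}

\begin{lemma}\label{lem:test}
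Assume \eqref{eq:outside}. There is $\delta>0$ such that, for all large $\lambda$, some $f_\lambda\in X_\lambda$ satisfies
\[
(y_0,f_\lambda)\ge c,\qquad \|e^{-tA}f_\lambda\|_G\le Ce^{\lambda t-\delta\sqrt\lambda/2}\quad\text{for all}\ t\ge0,
\]
with $c$ and $C$ independent of $\lambda$. Consequently, $\delta/2\le\ul\kappa\le\ol\kappa\le N$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $\psi=y_0\chi_{\{\operatorname{dist}(\cdot,G)\ge\delta\}}\ne0$. Set $s=\delta/(2\sqrt\lambda)$ and $f_\lambda=\cE_\lambda e^{sA}\psi$. Then $(y_0,f_\lambda)\to\|\psi\|^2$ as $\lambda\to\infty$.

For $t\ge s$ we have $\|e^{-tA}f_\lambda\|\le e^{\lambda(t-s)}\|\psi\|$. For $t<s$ we write
\[
e^{-tA}f_\lambda=e^{(s-t)A}\psi-(1-\cE_\lambda)e^{(s-t)A}\psi.
\]
The Davies--Gaffney inequality \cite{Davies} states that $\|e^{rA}\psi\|_G\le e^{-\delta^2/(4r)}\|\psi\|$ for $r>0$. Hence
\[
\|e^{-tA}f_\lambda\|_G\le\big(e^{-\delta^2/(4s)}+e^{\lambda(t-s)}\big)\|\psi\|.
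\]
Since $\delta^2/(4s)=\lambda s=\delta\sqrt\lambda/2$, the estimate follows. The last assertion follows from the case $t=0$ and from Lemma \ref{lem:spectral}.
\end{proof}

With these tools we can prove the first theorem.

\begin{proof}[Proof of Theorem \ref{thm:order}]
We begin with the lower bound for $I(K)$. Let
\[
\tau=\mu^{-1}(K^{-1/2}),\qquad T'=\mu^{-1}(|E|/2),\qquad \lambda=\Big(\frac{\ell}{4N}\Big)^2.
\]
For large $K$ we have $T'-\tau\ge\mu(T')-\mu(\tau)\ge|E|/4$. On $(0,\tau)$ apply the complete pulse of level $\lambda$ with weight $K^{1/2}$. Put $v=0$ on $(\tau,T')$, and then use Lemma \ref{lem:LR}. This gives $\xi(T)=0$. By \eqref{eq:R} and \eqref{eq:complete},
\[
\|v(t)\|\le K^{3/4}\|y_0\|\quad\text{on}\ (0,\tau),\qquad
\|v(t)\|\le CK^{1/4}e^{-\lambda|E|/4}\quad\text{on}\ (T',T).
\]
For large $K$, \eqref{eq:success} and \eqref{eq:bernstein} therefore yield
\begin{align*}
p(K)&\le\bP\Big(\sup_{t\le\tau}\log M_t\ge\frac\ell5\Big)+\bP\Big(\sup_{t\le T}\log M_t\ge\frac{\lambda|E|}4\Big)\\
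&\le e^{-c\ell^2/\tau}+e^{-c\ell^4}.
\end{align*}
This proves the first inequality in \eqref{eq:order}.

For the second inequality we apply Lemma \ref{lem:failure} twice. First take $\lambda=(4\ell/\delta)^2$, $m(t)=\lambda t$, and the function $f_\lambda$ of Lemma \ref{lem:test}. The left side of \eqref{eq:failure} is at most $C/K$, while the right side is at least $c$. Hence $I(K)\le C\ell^4$ for large $K$.

Next take $f=e_j$ for a fixed $j$ with $(y_0,e_j)\ne0$. Let $\tau_1=\mu^{-1}(K^{-2})$ and $m(t)=2\ell\min\{t/\tau_1,1\}$. The left side of \eqref{eq:failure} is at most $CK(\mu(\tau_1)+TK^{-2})\le C/K$. Since $\|m'\|^2_{L^2(0,T)}=4\ell^2/\tau_1$, we get $I(K)\le C\ell^2/\tau_1$ for large $K$. This proves \eqref{eq:order}.

By \eqref{eq:order}, the order of $I(K)$ is $\ell^4$ exactly when $\mu^{-1}(e^{-\ell})\le C\ell^{-2}$ for some $C$ and all large $\ell$. This means that $\mu(C\ell^{-2})\ge e^{-\ell}$ for all large $\ell$, which is \eqref{eq:thick}.
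\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $0<b<\|y_0\|$, and fix $\lambda$ so that $f=\cE_\lambda y_0$ satisfies $\|f\|>b$. Take $m(t)=2\log(1+Kt/b)$, so that $\|m'\|^2_{L^2(0,T)}\le4K/b$. The left side of \eqref{eq:failure} is at most
\[
\|f\|\int_0^T\frac{Ke^{C_0t^{1/4}+\lambda t}}{(1+Kt/b)^2}\,dt.
\]
As $K\to\infty$, this tends to $b\|f\|<\|f\|^2=(y_0,f)$. By Lemma \ref{lem:failure}, $I(K)\le(2+o(1))K/(\ul a^2b)$, and \eqref{eq:exp1} follows. Since $p$ is nonincreasing, it is positive for every $K$.

Now assume the additional hypotheses. Choose $\phi\in C_c^\infty(G;[0,1])$ equal to one near the support of $y_0$. Set $Y(t)=e^{tA}y_0$ and $g=2\nabla\phi\cdot\nabla Y+Y\Delta\phi$. Off the support of $y_0$, the extension of $Y$ by zero to negative times solves the heat equation, and so is smooth. Hence $\|g(t)\|\le C_1$ on $[0,T]$ for some $C_1$.

Fix $R>1$. For large $K$, define
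\[
k=\frac{K-C_1R}{\|y_0\|},\qquad Z_t=M_t\Big(1-k\int_0^tM_s^{-1}ds\Big),\qquad q(t)=\frac{\max\{Z_t,0\}}{M_t}.
\]
The control $v=q'\phi Y-qg$ is supported in $G$ and produces the state $\xi=q\phi Y$. Moreover,
\[
M_t\|v(t)\|\le k\|y_0\|+C_1\max\{Z_t,0\},\qquad dZ=-k\,dt+aZ\,dw,\qquad Z_0=1.
\]
Let $\sigma$ be the minimum of $T$ and the exit time of $Z$ from $(0,R)$. If $Z_\sigma=0$, then $Z\le R$ on $[0,T]$ and $\xi(T)=0$. By \eqref{eq:success},
\[
p(K)\le\bP(Z_\sigma=R)+\bP(0<Z_\sigma<R).
\]

On the second event, $\sigma=T$ and $\int_0^\sigma aZ\,dw>kT-1$. By \eqref{eq:bernstein}, its probability is at most $e^{-ck^2}$, with $c$ depending on $R$. For the first event, let $V(z)=\exp(-2k/(\ol a^2z))$ for $z>0$ and $V(z)=0$ otherwise. A direct computation gives $-kV'+\frac12a^2z^2V''\le0$. So $V(Z_{t\wedge\sigma})$ is a bounded supermartingale, and
\[
\bP(Z_\sigma=R)\le\frac{V(1)}{V(R)}=\exp\Big(-\frac{2k}{\ol a^2}\Big(1-\frac1R\Big)\Big).
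\]
Letting $K\to\infty$ and then $R\to\infty$ proves \eqref{eq:exp2}.
\end{proof}

\begin{remark}
Let $v$ vanish on $(0,T')$ and be given by Lemma \ref{lem:LR} afterwards. Then $u=Mv$ is an almost sure null control, and Doob's inequality gives $\E\|u\|^2_{L^\infty(0,T;L^2(D))}\le C\|y_0\|^2$, with $C$ independent of $y_0$. So the estimate displayed in \cite[Theorem 1.2]{YZ} does hold. Theorem \ref{thm:exp} excludes only a bound that is uniform in $\omega$.
\end{remark}

\section{The Best Constant}\label{sec:sharp}

The hypotheses of Theorem \ref{thm:sharp} are in force throughout this section. We set
\[
\tau=\ell^{-3/2},\qquad B(t)=K\int_{E\cap(0,t)}M_s^{-1}\,ds.
\]
Thus $B(t)$ is the largest value of $\int_{E\cap(0,t)}\|v\|\,ds$ that the constraint allows. We shall use the following consequence of H\"older's inequality and its equality case: for $P,Q>0$,
\begin{equation}\label{eq:holder}
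\min_{0\le\theta\le1}\Big(\frac{(1-\theta)^4}P+\frac{\theta^4}Q\Big)=\big(P^{1/3}+Q^{1/3}\big)^{-3}.
\end{equation}

\subsection{Two short time estimates}\label{ss:short}

The first estimate says that, on the exponential scale, the heat flow does not change the size on $G$ of a low frequency function during the time $\tau$. It is the only place where the regularity of $G$ is used.

\begin{lemma}\label{lem:stable}
Let $b,\e>0$. For all large $\ell$, all $f\in X_{b\ell^2}$ and all real $t$ with $|t|\le\tau$,
\[
\sup_G|e^{tA}f|+\|e^{tA}f\|_G\le e^{\e\ell}\|f\|_G.
\]
\end{lemma}

\begin{proof}
The function $\sum_j(f,e_j)\cosh(s\sqrt{\lambda_j})e_j(x)$ is harmonic in $D\times(-1,1)$, and its $L^2$ norm there is at most $2e^{\sqrt b\,\ell}\|f\|$. By the interior derivative estimates for harmonic functions, $f$ extends holomorphically to a fixed complex neighborhood $U$ of $\ol G$, and for $\ell\ge1$,
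\begin{equation}\label{eq:analytic}
\sup_U|f|\le e^{C\ell}\|f\|,\qquad f\in X_{b\ell^2}.
\end{equation}
Normalize $\|f\|_G=1$, so that $\|f\|\le e^{C\ell}$ by Lemma \ref{lem:spectral}.

Let $x\in G$. By the uniform cone property, $x$ lies in a closed parallelepiped $\Pi\subseteq G$ congruent to a fixed one. Identify $\Pi$ affinely with $[-1,1]^d$, and expand $f=\sum_\alpha c_\alpha L_\alpha$ in products of normalized Legendre polynomials. We have $|c_\alpha|\le C$, because $\Pi\subseteq G$. By \eqref{eq:analytic} and Bernstein's approximation theorem, $f$ is within $e^{C\ell-cn}$ on $\Pi$ of a polynomial of total degree less than $n$. Such a polynomial is orthogonal to $L_\alpha$ when $|\alpha|=n$. So also $|c_\alpha|\le Ce^{C\ell-c|\alpha|}$. Interpolating, we get
\[
|c_\alpha|\le Ce^{\vartheta(C\ell-c|\alpha|)},\qquad 0<\vartheta<1,
\]
with $c$ and $C$ independent of $\vartheta$, $x$, $\ell$ and $f$.

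Fix $\vartheta$ with $C\vartheta\le\e/3$. By Bernstein's bound for polynomials on ellipses with foci $\pm1$, there is $r>0$ such that $|L_\alpha|\le C_\vartheta e^{c\vartheta|\alpha|/2}$ on every polydisc of radius $r$ centered in $\Pi$. Summing the series, we find that $|f|\le e^{\e\ell/2}$ on the polydisc of radius $r$ about $x$, once $\ell$ is large. Cauchy's estimates now give $|\Delta^nf(x)|\le d^n(2n)!\,r^{-2n}e^{\e\ell/2}$. Since $(2n)!/n!\le(2n)^n$, we obtain for $n\le\ell$ and large $\ell$,
\[
\frac{|t|^n}{n!}|\Delta^nf(x)|\le\big(2dr^{-2}\ell^{-1/2}\big)^ne^{\e\ell/2}\le2^{-n}e^{\e\ell/2}.
\]
For $n>\ell$ we apply \eqref{eq:analytic} to $\Delta^nf\in X_{b\ell^2}$, and get
\[
\frac{|t|^n}{n!}|\Delta^nf(x)|\le e^{C\ell}\frac{(b\ell^{1/2})^n}{n!}\le e^{C\ell}\big(eb\,\ell^{-1/2}\big)^n.
\]
The sum of these terms over $n>\ell$ tends to zero as $\ell\to\infty$. Hence $\sup_G|e^{tA}f|\le3e^{\e\ell/2}$ for large $\ell$, which implies the lemma.
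\end{proof}

The second estimate bounds the probability that the noise makes $B(\tau)$ much smaller than $K$.

\begin{lemma}\label{lem:budget}
Let $\gamma'>\gamma$ and $0<\theta<1$. Then, as $K\to\infty$,
\[
\bP\big(B(\tau)\le K^\theta\big)\le\exp\Big(-\Big(\frac{(1-\theta)^4}{27a^2\gamma'^2}+o(1)\Big)\ell^4\Big).
\]
\end{lemma}

\begin{proof}
For large $K$ we have $\mu(t)\ge e^{-\gamma'/\sqrt t}$ on $(0,\tau]$. Define
\[
\ol w(t)=\frac1{\mu(t)}\int_{E\cap(0,t)}w(s)\,ds=\int_0^t\Big(1-\frac{\mu(s)}{\mu(t)}\Big)dw(s).
\]
Since $M_s^{-1}\ge e^{-aw(s)}$, Jensen's inequality gives $B(\tau)\ge K\mu(t)e^{-a\ol w(t)}$ for $t\le\tau$. Put $r=(1-\theta)\ell$. On the event in question,
\begin{equation}\label{eq:obstacle}
a\ol w(t)\ge r-\gamma'/\sqrt t,\qquad 0<t\le\tau.
\end{equation}

Let $t_*=(3\gamma'/(2r))^2$, and note that $t_*=o(\tau)$. Let $\pi$ be the probability measure on $[t_*,\tau]$ with $\pi((s,\tau])=(t_*/s)^{3/2}$ for $t_*\le s<\tau$. Then
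\[
\int\frac{\gamma'}{\sqrt t}\,d\pi(t)=\frac{\gamma'}{\sqrt{t_*}}\Big(\frac34+\frac{t_*^2}{4\tau^2}\Big)=\Big(\frac12+o(1)\Big)r.
\]
So \eqref{eq:obstacle} implies $a\int\ol w\,d\pi\ge(\frac12+o(1))r$. On the other hand, $\int\ol w\,d\pi=\int_0^\tau h\,dw$, where $h$ is deterministic and $0\le h(s)\le\min\{1,(t_*/s)^{3/2}\}$. This is a centered Gaussian variable with variance at most $3t_*/2$. The probability is therefore at most $\exp(-(1+o(1))r^2/(12a^2t_*))$, which is the stated bound.
\end{proof}

\subsection{Construction of the control}\label{ss:control}

\begin{proposition}\label{prop:lower}
We have $\liminf_{K\to\infty}I(K)/\ell^4\ge\Phi(\ol\kappa)$.
\end{proposition}

\begin{proof}
Fix $\kappa'>\ol\kappa$, $\gamma'>\gamma$, $T'\in(0,T_E)$ and $n\in\N$. Put $b_0=\Lambda_0=0$ and
\[
b_j=K^{j/n},\qquad \Lambda_j=\Big(\frac{j\ell}{n\kappa'}\Big)^2,\qquad 1\le j\le n.
\]
Since $b_j=e^{\kappa'\sqrt{\Lambda_j}}$ and $\kappa'>\ol\kappa$, there is $\e>0$ such that, for large $K$,
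\begin{equation}\label{eq:room}
K^\e\big(S(\Lambda_j)+b_{j-1}\big)\le b_j-b_{j-1},\qquad 1\le j\le n.
\end{equation}

(a) \emph{The initial pulses.} The process $B$ is adapted, continuous and nondecreasing. Let $\sigma_j$ be the minimum of $\tau$ and the first time at which $B=b_j$. On $(\sigma_{j-1},\sigma_j]$ apply the pulse of level $\Lambda_j$ with weight $KM_t^{-1}/(b_j-b_{j-1})$. In terms of $u=Mv$, this is the adapted control
\[
u(t)=-\frac K{b_j-b_{j-1}}R_{\Lambda_j}\zeta_j(t),\qquad \zeta_j(t)=e^{(t-\sigma_{j-1})A}\xi(\sigma_{j-1}).
\]
We check by induction that $\|u(t)\|\le K$. Suppose this holds up to time $\sigma_{j-1}$. For $f\in X_{\Lambda_j}$ and $t\in(\sigma_{j-1},\sigma_j]$,
\[
(\zeta_j(t),f)=(y_0,e^{tA}f)+\int_{E\cap(0,\sigma_{j-1})}M_s^{-1}\big(u(s),e^{(t-s)A}f\big)_G\,ds.
\]
By Lemma \ref{lem:stable} and $B(\sigma_{j-1})\le b_{j-1}$, the right side is at most $K^\e(S(\Lambda_j)+b_{j-1})\|f\|_G$ in absolute value. Then \eqref{eq:R} and \eqref{eq:room} give $\|R_{\Lambda_j}\zeta_j(t)\|\le b_j-b_{j-1}$, as required.

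(b) \emph{The state after the pulses.} Let $J$ be the largest $j\in\{0,\dots,n\}$ with $B(\tau)\ge b_j$. This variable is $\cF_\tau$-measurable. The first $J$ pulses are complete, so $\cE_{\Lambda_J}\xi(\sigma_J)=0$. If $J<n$, the next pulse is cut off at time $\tau$ and the later intervals are empty. Applying $\cE_{\Lambda_J}$ to \eqref{eq:pulse} shows that the unfinished pulse keeps $\cE_{\Lambda_J}\xi=0$. In all cases,
\[
\cE_{\Lambda_J}\xi(\sigma_n)=0,\qquad \|\xi(\sigma_n)\|\le\|y_0\|+B(\sigma_n)\le\|y_0\|+K.
\]
Put $v=0$ on $(\sigma_n,T')$, and then use Lemma \ref{lem:LR}. The resulting $v$ is adapted, it gives $\xi(T)=0$, and
\[
\|v(t)\|\le CKe^{-\Lambda_J(T'-\tau)},\qquad T'<t<T_E.
\]

(c) \emph{The probability of failure.} By \eqref{eq:success} and $\log M_t\le aw(t)$,
\[
p(K)\le\bP\Big(\sup_{\tau\le t\le T_E}aw(t)\ge\Lambda_J(T'-\tau)-C\Big).
\]
The event $aw(\tau)\ge\ell^{3/2}$ has probability at most $e^{-c\ell^{9/2}}$. The variable
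\[
W=\sup_{\tau\le t\le T_E}a\big(w(t)-w(\tau)\big)
\]
is independent of $\cF_\tau$. Hence
\[
p(K)\le e^{-c\ell^{9/2}}+\sum_{j=0}^n\bP(J=j)\,\bP\big(W\ge\Lambda_jT'-C\ell^{3/2}\big).
\]
For $j\le n-2$ we bound the first factor by Lemma \ref{lem:budget} with $\theta=(j+1)/n$. For $j\ge1$ we bound the second factor by \eqref{eq:bernstein}. The remaining factors are bounded by one. This gives
\[
\liminf_{K\to\infty}\frac{I(K)}{\ell^4}\ge\frac1{a^2}\min_{0\le j\le n}\Big[\frac{(1-(j+1)/n)_+^4}{27\gamma'^2}+\frac{T'^2(j/n)^4}{2T_E\kappa'^4}\Big].
\]
By \eqref{eq:holder} and homogeneity, the right side is at least
\[
\frac{(1-1/n)^4}{a^2}\Big[3\gamma'^{2/3}+\Big(\frac{2T_E\kappa'^4}{T'^2}\Big)^{1/3}\Big]^{-3}.
\]
It remains to let $n\to\infty$, $T'\uparrow T_E$, $\gamma'\downarrow\gamma$ and $\kappa'\downarrow\ol\kappa$.
\end{proof}

\subsection{Optimality of the control}\label{ss:optimal}

We now exhibit a path of the noise that defeats every control in $\cU_K$ at the matching cost.

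\begin{proposition}\label{prop:upper}
Let $\kappa',\e>0$. If $\gamma>0$, let $\theta\in(0,1)$ and $\gamma'\in(0,\gamma)$. If $\gamma=0$, let $\theta=1$ and omit the term containing $\gamma'$ below. Set $\lambda=((\theta+2\e)\ell/\kappa')^2$. Then
\begin{equation}\label{eq:upper}
\frac{I(K)}{\ell^4}\le\frac1{a^2}\Big[\frac{(1-\theta)^4}{27\gamma'^2}+\frac{T_E(\theta+2\e)^4}{2\kappa'^4}\Big]+o(1),
\end{equation}
as $K\to\infty$ through the values for which $S(\lambda)\ge e^{\kappa'\sqrt\lambda}$.
\end{proposition}

\begin{proof}
For such $K$ there is $f\in X_\lambda$ with $\|f\|_G=1$ and $|(y_0,f)|\ge K^{\theta+2\e}$. By Lemmas \ref{lem:stable} and \ref{lem:spectral},
\begin{equation}\label{eq:two}
\|e^{-tA}f\|_G\le K^\e\quad(0\le t\le\tau),\qquad
\|e^{-tA}f\|_G\le e^{N\sqrt\lambda+\lambda t}\quad(t\ge\tau).
\end{equation}
We take $m=m_1+m_2+m_3$, where
\[
m_2(t)=(N\sqrt\lambda+\ell)\min\{t/\tau,1\},\qquad m_3(t)=\lambda\min\{t,T_E\}.
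\]
If $\gamma=0$, let $m_1=0$. Otherwise put $r=(1-\theta)\ell$, $t_*=(3\gamma'/(2r))^2$, and
\[
m_1(t)=\begin{cases} rt/(3t_*), & t\le t_*,\\ r-\gamma'/\sqrt t, & t\ge t_*.\end{cases}
\]
The linear piece is tangent to the concave function $r-\gamma'/\sqrt t$ at $t_*$. So $m_1(t)\ge\max\{0,r-\gamma'/\sqrt t\}$ for all $t>0$. Since $\gamma'<\gamma$, an integration by parts shows that $\int_0^Te^{\gamma'/\sqrt t}\,d\mu(t)<\infty$. In both cases, therefore,
\[
\int_Ee^{-m_1(t)}\,dt\le CK^{\theta-1}.
\]

Split the left side of \eqref{eq:failure} at $\tau$ and use \eqref{eq:two}. The part over $E\cap(0,\tau)$ is at most $CK^{\theta+\e}$. The part over $E\cap(\tau,T_E)$ is at most $C$, by the choice of $m_2$ and $m_3$. Hence \eqref{eq:failure} holds for large $K$.

It remains to compute the energy of $m$. We have
\begin{gather*}
\int_0^Tm_1'^2\,dt\le\frac{r^2}{6t_*}=\frac{2r^4}{27\gamma'^2}\quad(\text{if}\ \gamma>0),\qquad \int_0^Tm_3'^2\,dt=T_E\lambda^2,\\
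\int_0^Tm_1'm_3'\,dt=O(\ell^3),\qquad \int_0^Tm_2'^2\,dt=O(\ell^{7/2}).
\end{gather*}
By the Cauchy--Schwarz inequality, the cross terms containing $m_2'$ are $o(\ell^4)$. Lemma \ref{lem:failure}, with $\ul a=|a|$, now gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:holder}, the infimum of the constant in \eqref{eq:upper} over $\e$, $\theta$ and $\gamma'$ is $\Phi(\kappa')$. If $\kappa'<\ul\kappa$, the condition $S(\lambda)\ge e^{\kappa'\sqrt\lambda}$ holds for all large $K$. Letting $\kappa'\uparrow\ul\kappa$ gives $\limsup I(K)/\ell^4\le\Phi(\ul\kappa)$. If $\kappa'<\ol\kappa$, the condition holds along a sequence $K\to\infty$. This gives $\liminf I(K)/\ell^4\le\Phi(\ol\kappa)$, and Proposition \ref{prop:lower} is the reverse inequality.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:failure} does not use the adaptedness of $u$. Our three theorems thus remain true if the controller knows the whole path of $w$ in advance, the state being defined by \eqref{eq:xi}. In particular, such knowledge does not improve the constant $\Phi(\ol\kappa)$.
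\end{remark}

\subsection{The constant on cubes}\label{ss:cube}

Let $D=(0,\pi)^d$. A \emph{cosine polynomial} is a finite real sum $P(x)=\sum_kc_k\prod_i\cos(k_ix_i)$ over vectors $k$ of nonnegative integers. Its degree is the largest Euclidean length $|k|$ with $c_k\ne0$.

\begin{proposition}\label{prop:cube}
Suppose in addition that $y_0\ge0$, and let $\Sigma\subseteq\ol D$ be its support. Then $\ul\kappa=\ol\kappa=\kappa$, where
\[
\kappa=\sup_P\frac1{\deg P}\log\frac{\max_\Sigma|P|}{\sup_G|P|},
\]
and the supremum is over nonconstant cosine polynomials. Hence $I(K)\sim\Phi(\kappa)(\log K)^4$. If $d=1$ and $G=(x_1,x_2)$, then
\begin{equation}\label{eq:kappa}
\cosh\kappa=\max_{x\in\Sigma}\frac{|2\cos x-\cos x_1-\cos x_2|}{\cos x_1-\cos x_2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be nonconstant with $\sup_G|P|=1$, and let $0<q<\max_\Sigma|P|$. For large $\lambda$, let $n$ be the largest integer with $2n\deg P+\sqrt d\le\sqrt\lambda$. The function $f=P^{2n}\prod_i\sin x_i$ is odd in each variable and has frequencies of length at most $\sqrt\lambda$, so $f\in X_\lambda$. Also $\|f\|_G\le C$. Since $f$ and $y_0$ are nonnegative on $D$, and the open set $\{|P|>q\}$ meets $\Sigma$, we have $(y_0,f)\ge cq^{2n}$. Thus $\ul\kappa\ge\log q/\deg P$, and so $\ul\kappa\ge\kappa$.

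Conversely, let $f\in X_\lambda$ be nonzero. Then $f^2$ is a nonconstant cosine polynomial of degree at most $2\sqrt\lambda$. Write $\kappa_+=\max\{\kappa,0\}$. By Lemma \ref{lem:stable} with $t=0$ and $\ell=\sqrt\lambda$,
\[
|(y_0,f)|\le C\max_\Sigma|f|\le Ce^{\kappa_+\sqrt\lambda}\sup_G|f|\le e^{(\kappa_++o(1))\sqrt\lambda}\|f\|_G.
\]
Hence $\ol\kappa\le\kappa_+$. As $\ol\kappa>0$, we conclude that $\ol\kappa\le\kappa$.

When $d=1$, the cosine polynomials of degree $n$ are the algebraic polynomials of degree $n$ in the variable
\[
z=\frac{2\cos x-\cos x_1-\cos x_2}{\cos x_1-\cos x_2},
\]
which maps $G$ onto $(-1,1)$. Let $z_0>1$ be the right side of \eqref{eq:kappa}. By the extremal property of the Chebyshev polynomials, the largest value of $\max_\Sigma|P|/\sup_G|P|$ in degree $n$ is $\cosh(n\operatorname{arccosh}z_0)$. This gives \eqref{eq:kappa}.
\end{proof}

\begin{remark}
Formula \eqref{eq:kappa} also solves an actuator location problem, with the exponent of failure in place of the control norm used in \cite{YZ}. Let $d=1$, $y_0>0$, and $G=(x_0-h,x_0+h)$ with $\ol G\subseteq(0,\pi)$. Then
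\[
\cosh\kappa=\frac{1+|\cos x_0|\cos h}{\sin x_0\sin h}.
\]
Among such intervals of length $2h$, the centered one is thus the unique maximizer of $\Phi(\kappa)$, whatever the positive initial state. For it, $\kappa=\log\cot(h/2)$. The case $h=\pi/6$ is \eqref{eq:example}.
\end{remark}

\appendix
\section{Appendix}

Here we record the two estimates for stochastic integrals used above. The first is the exponential martingale inequality; see \cite[Chapter IV]{RY}. If $h$ is adapted and $|h|\le H$, then for $r,t>0$,
\begin{equation}\label{eq:bernstein}
\bP\Big(\sup_{s\le t}\int_0^sh\,dw\ge r\Big)\le\exp\Big(-\frac{r^2}{2H^2t}\Big).
\end{equation}
It applies to $\log M$, because $\log M_s\le\int_0^sa\,dw$. The second is a form of the standard lower bound obtained by a change of measure.

\begin{lemma}\label{lem:girsanov}
There is $C_0=C_0(\ol a,T)$ such that, for every $m\in H^1(0,T)$ with $m(0)=0$,
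\[
\bP\big(\log M_t\ge m(t)-C_0t^{1/4}\ \text{on}\ [0,T]\big)\ge\exp\Big(-\frac12\big(\ul a^{-1}\|m'\|_{L^2(0,T)}+C_0\big)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $h=m'/a+a/2$. Then $\int_0^Th^2\,dt\le H^2$, where $H=\ul a^{-1}\|m'\|_{L^2(0,T)}+\ol a\sqrt T/2$. By Girsanov's theorem, $\tilde w(t)=w(t)-\int_0^th\,ds$ is a Wiener process under a probability $\bQ$ such that
\[
\frac{d\bP}{d\bQ}=\exp\Big(-\int_0^Th\,d\tilde w-\frac12\int_0^Th^2\,dt\Big).
\]
Moreover, $\log M_t=m(t)+\int_0^ta\,d\tilde w$. Applying Doob's inequality up to each of the times $2^{-k}T$, we get
\[
\bQ\Big(\Big|\int_0^ta\,d\tilde w\Big|>C_0t^{1/4}\ \text{for some}\ t\le T\Big)\le\sum_{k\ge0}\frac{\ol a^2\,2^{-k}T}{C_0^2(2^{-k-1}T)^{1/2}}\le\frac14
\]
if $C_0$ is large. By Chebyshev's inequality, $\bQ(\int_0^Th\,d\tilde w>2H)\le1/4$. The event in the lemma therefore has $\bP$-probability at least $\frac12e^{-2H-H^2/2}\ge e^{-(H+2)^2/2}$. It suffices to require also that $C_0\ge2+\ol a\sqrt T/2$.
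\end{proof}

\end{document}
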